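# The Exchange Rate between Suppression and Differential Privacy

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Many mechanisms are differentially private only on databases that keep a *promise*, such as a bound on contributions or consistency with a model. Such promises usually survive the deletion of records. We ask what it costs to make the mechanism private on all databases when the curator may suppress each record with probability $q$. For an $(\varepsilon,\delta)$-differentially private mechanism with $\varepsilon\le1$, and every $q\in(0,1)$, we show that the optimal privacy parameter in the worst case is
$$\Theta\Big((1-q)\sqrt{\varepsilon\ln(e/q)}\Big).$$
The upper bound holds for every promise closed under deletion. It does not depend on $\delta$, the universe, or the database size $n$, and the additive parameter becomes $O(n\delta^{0.9}/\varepsilon)$. The matching lower bound holds for all sufficiently small $\delta$. Thus suppressing one percent of the records brings the cost of any such promise down to $O(\sqrt\varepsilon)$, while without suppression no bound in terms of $\varepsilon$ alone exists.

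## 1. INTRODUCTION

A common way to design a private mechanism is to assume that the data is well behaved and to suppress the records that are not. Wu, Wu, Zeng and Naughton [18] argued that suppression is sometimes an essential part of differential privacy. They proposed a framework in which a transformation first moves the database into a class where little noise is needed, and they left open when useful transformations of this kind exist.

We take up this question in the following form. A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-differentially private on a class $\mathcal H$ of databases that is closed under deletion. We want a mechanism that is private on all databases. On $\mathcal H$, it should behave exactly as $\mathcal M$ does after each record is suppressed with probability $q$. How private can it be?

For $\delta=0$, Borgs, Chayes, Smith and Zadik [5] achieve $2\varepsilon$ with no suppression. For $\delta>0$, two general methods are known.

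- *Testing.* Privately test whether few deletions would restore the promise, and if so make them [6, 10]. Neighbors may be repaired in unrelated ways, so group privacy is needed. Balancing the two costs gives $O(\varepsilon+\sqrt{\varepsilon\ln(1/\delta)})$, which is unbounded as $\delta\to0$.

- *Conditioning.* Suppress records at random, conditioned on the result lying in $\mathcal H$. One more record changes the probability of this condition by a factor between $q$ and $1$, which gives $\varepsilon+\ln(1/q)$. Versions of this argument appear in [9, 15]. For fixed $q$, the bound does not tend to zero with $\varepsilon$.

Our results determine the optimal tradeoff up to constant factors.

**Suppression Suffices.** For $q\le1/2$ we achieve $O(\sqrt{\varepsilon\ln(1/q)})$ for every promise. We consider many ways of biasing the random suppression toward $\mathcal H$, and give each output the largest likelihood it has under any of them. Approximate privacy does not usually survive such a maximum, since every candidate brings its own failure event. The main step is to connect each biased suppression to an unbiased one by gradually resampling it. All these paths are dominated by one measure of small mass, so a single failure term serves for all candidates.

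**Suppression Is Necessary.** We construct a promise on which one can privately guess many randomly chosen entries of the database. Any extension with privacy parameter much below $\sqrt{\varepsilon\ln(1/q)}$ would yield a reconstruction attack on databases just outside the promise.

The paper proceeds as follows. Section 2 fixes notation. Sections 3 and 4 give the upper and lower bounds for small $q$. Section 5 extends both to all $q$ and states the main theorem (Theorem 3). Section 6 discusses utility, Section 7 reviews related work, and Section 8 concludes. Proofs are in the appendix.

## 2. PRELIMINARIES

A *database* is a finite multiset of records from a countable universe. When forming subsets we treat copies of a record as distinct, and nothing will depend on how the copies are labeled. We write $D\sim D'$ if one database is obtained from the other by adding a record.

Two distributions are $(\varepsilon,\delta)$-*close* if the probability of any event under either is at most $e^\varepsilon$ times its probability under the other, plus $\delta$. A mechanism is $(\varepsilon,\delta)$-*differentially private* on a class if its outputs on any two neighbors in the class are $(\varepsilon,\delta)$-close. We write $\mathrm{Sub}_q(D)$ for the result of deleting each record of $D$ independently with probability $q$.

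DEFINITION 1 (PROMISE). *A promise is a nonempty class $\mathcal H$ of databases such that $S\subseteq D\in\mathcal H$ implies $S\in\mathcal H$.*

DEFINITION 2 (EXTENSION). *Let $\mathcal M$ be defined on a promise $\mathcal H$. A $q$-extension of $\mathcal M$ is a mechanism $\mathcal M'$, defined on all databases, such that $\mathcal M'(D)$ is distributed as $\mathcal M(\mathrm{Sub}_q(D))$ for every $D\in\mathcal H$.*

Outside $\mathcal H$, an extension may output a new symbol $\perp$. We use three standard facts [2, 7].

FACT 1. *Densities $p,p'$ are $(\varepsilon,\delta)$-close if and only if $\int(p-e^\varepsilon p')_+\le\delta$ and $\int(p'-e^\varepsilon p)_+\le\delta$. Under independent composition, both parameters add.*

FACT 2. *Let $\mathcal M$ be $(\varepsilon,\delta)$-differentially private on a class. If two databases are joined by at most $m$ steps within the class, their outputs are $(m\varepsilon,\,me^{m\varepsilon}\delta)$-close.*

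FACT 3. *Keeping each record independently with probability $p$ before running an $(\varepsilon,\delta)$-differentially private mechanism gives $(\ln(1+p(e^\varepsilon-1)),\,p\delta)$-differential privacy.*

From now on $0<\varepsilon\le1$ and $0<\delta<1$. The letters $C$ and $c$ denote positive absolute constants.

## 3. ENFORCING A PROMISE

Fix $0<q\le1/2$, a promise $\mathcal H$, and a mechanism $\mathcal M$ that is $(\varepsilon,\delta)$-differentially private on $\mathcal H$. Put
$$Q=q^{-2},\qquad \sigma=\sqrt{\varepsilon\ln(1/q)}.$$
There are countably many databases, so the distributions $\mathcal M(S)$ have densities $p_S$ with respect to one measure. Integrals without limits are over outputs. For $B\in\mathcal H$, let $p^B$ be the density of $\mathcal M(\mathrm{Sub}_q(B))$. The analysis concerns databases with at most $n$ records, but the mechanism does not need to know $n$.

### 3.1 Suppression Rules

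A *repair* of $D$ is a set $R\subseteq D$ with $D-R\in\mathcal H$. Let $k(D)$ be the size of a smallest repair. Closure under deletion gives
$$k(D)\le k(D+x)\le k(D)+1.$$
Let $F_s(D)$ be the family of sets $Z\subseteq D$ that contain a repair of size at most $s$. In this section, $\mathbb E$ denotes expectation over a set $Z$ containing each record independently with probability $q$.

DEFINITION 3 (SUPPRESSION RULE). *A rule for $D$ consists of an integer $s\ge0$, its width, and a function $h:2^D\to[0,\infty)$ such that:*

1. *$\mathbb Eh=1$, and $h$ vanishes outside $F_s(D)$;*
2. *$h$ is nondecreasing under inclusion;*
3. *$\sum_{i\in Z}\big(h(Z)-h(Z-i)\big)\le s\,h(Z)$ for every $Z$.*

*Its cost is $q^{-s}\max h$, and its output density is $p_h=\mathbb E[h(Z)\,p_{D-Z}]$.*

The basic example is random suppression conditioned on $F_s(D)$. Let $c(D)$ be the minimum cost of a rule for $D$. A rule has *level* $\ell$ if its cost is at most $Q^\ell c(D)$. For each output $y$, define
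$$U_\ell(D)(y)=\max\{p_h(y): h\text{ is a rule of level }\ell\text{ for }D\}.$$
Thus $U_0(D)\le U_1(D)\le\cdots$. We first observe that all rules of one level lie under a common envelope.

LEMMA 1. *The minimum and maximum above are attained, and $1\le\int U_\ell(D)<\infty$. If $k(D)\le m$ and $\ell\le m$, every rule of level $\ell$ has width at most $4m$. Moreover, there is a function $\hat h$ that dominates all these rules, vanishes unless $D-Z\in\mathcal H$, and satisfies $\mathbb E\hat h\le(4m+1)Q^\ell$.*

The failure terms below are bounded by
$$\zeta(m,\ell)=\frac{16\,n\delta}{\sqrt\varepsilon}\,Q^\ell e^{2m\sqrt\varepsilon}.$$
Passing to a neighbor shifts the levels by at most one.

LEMMA 2. *Let $D\sim D'$, $k(D')\le m$ and $\ell\le m$. There is a function $E\ge0$ with $\int E\le\zeta(m,\ell)$ such that, for all $i\le\ell$,*
$$U_i(D')\le e^\varepsilon U_{i+1}(D)+E.$$

The next lemma is the main step. It says that a rule of width $O(m)$ affects a private mechanism no more than deleting $O(m)$ fixed records does. The function $E$ is the same for every rule.

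LEMMA 3. *Let $B\subseteq D$, $B\in\mathcal H$, $|D-B|\le m$ and $\ell\le m\le n$. There is a function $E\ge0$ with $\int E\le\zeta(m,\ell)$ such that every rule $h$ of level $\ell$ for $D$ satisfies*
$$p_h\le e^{9\varepsilon m}(p^B+E),\qquad p^B\le e^{9\varepsilon m}(p_h+E).$$

### 3.2 The Mechanism

We first explain the idea, ignoring failure terms. Suppose $D$ is at distance $k$ from $\mathcal H$, and take the geometric mean of its first $k/\tau$ levels. By Lemma 2, the ratio of these means on two neighbors telescopes. By Lemma 3, the leftover factor is $e^{O(\varepsilon k)}$, so the privacy loss is $O(\varepsilon\tau)$.

The failure terms grow like $Q^{k/\tau}$. A noisy threshold on $k$ offsets this growth at a privacy cost of $O(\ln Q/\tau)$. We balance the two costs by setting
$$\tau=\Big\lceil\sqrt{\ln(1/q)/\varepsilon}\Big\rceil+2.$$

DEFINITION 4 (EXTENSION MECHANISM). *On input $D$, let $k=k(D)$ and $K=1+\lfloor k/\tau\rfloor$.*

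(1) Thresholding: *Output $\perp$ with probability $1-\pi(k)$, where $\pi(0)=1$ and*
$$\pi(k)=\frac1{1+\delta e^{800\sigma(k-1)}}\qquad(k\ge1).$$

(2) Sampling: *Otherwise, sample from the distribution $\nu_D$ with density proportional to*
$$f_D=\Big(\prod_{\ell=0}^{K-1}U_\ell(D)\Big)^{1/K}.$$

LEMMA 4. *Let $D\sim D'$ and $m=1+\min\{k(D),k(D')\}$. Then $\nu_D$ and $\nu_{D'}$ are*
$$\Big(400\sigma,\ \ \frac{Cn\delta}{\varepsilon}\,e^{80\sigma(m-2)_+}\Big)\text{-close}.$$

Combining this with the thresholding step gives the result of this section.

THEOREM 1. *For $0<q\le1/2$, Definition 4 gives a $q$-extension of $\mathcal M$. On databases with at most $n$ records, it is*
$$\Big(1200\sqrt{\varepsilon\ln(1/q)},\ \ Cn\delta^{0.9}/\varepsilon\Big)\text{-differentially private}.$$

## 4. NEGATIVE RESULTS

We now show that Theorem 1 is optimal. Fix $\varepsilon$ and $q$ with $\Lambda=\ln(1/q)\ge10^4$, and let
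$$a=\sqrt{\varepsilon\Lambda}/1000.$$
Throughout this section and its proofs, $L=\ln(1/\delta)$ is sufficiently large in terms of $\varepsilon$ and $q$.

The database will store a string with redundancy, together with a pool of auxiliary records. To keep the promise, it must omit a small part of the pool, its *tag*, which depends on the whole string. A lightly damaged database is then compatible with few strings. These strings nearly agree on a random sample of coordinates, so the sample can be published approximately.

### 4.1 A Tagged Promise

We use the following parameters.

| Role | Value |
|---|---|
| Redundancy | $b=\lceil L/\Lambda\rceil$ |
| Alphabet size | $A=\lceil e^{12ab}\rceil$ |
| Tag size | $k=2\lceil L/(16a)\rceil$ |
| Number of guesses | $m=2\lceil\Lambda/a\rceil$ |
| String length | $N$, a multiple of $m$ in $[e^{L/9},e^{L/8}]$ |
| Threshold scale | $w=\lceil(2/\varepsilon)\ln(2/\delta)\rceil$ |
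| Pool size | $P=\lceil w/(10q)\rceil$ |

Let $n_0=2bN+P$. For large $L$,
$$k\le w\le 3L/\varepsilon,\qquad b\le2L/\Lambda,\qquad \ln A\le13ab,\qquad n_0\le e^{L/7}.\tag{1}$$

For $x\in[A]^N$, let $D_x$ consist of all $P$ pool records and the records $(i,x_i,t)$ for $i\in[N]$, $t\in[2b]$. Each $x$ has a tag $R_x$, a set of $k$ pool records chosen below. Put $B_x=D_x-R_x$, and let $\mathcal H$ consist of all subsets of the databases $B_x$.

For $S$ contained in some $D_x$, let $c_i(S)$ count its records of the form $(i,\cdot,\cdot)$. Define its *damage* and its *list* by
$$\mathrm{dam}(S)=\sum_{i=1}^N(b-c_i(S))_++\#\{\text{pool records missing from }S\},$$
$$\mathcal L(S)=\{x:\ |S-B_x|\le k/2\}.$$

Split $[N]$ into $m$ equal blocks. Let $I$ contain one independent uniform coordinate from each block. Write $x_I$ for the restriction of $x$ to $I$, and $d$ for Hamming distance.

LEMMA 5. *The tags can be chosen so that the following holds. If $S\subseteq B_{x^0}$ and $\mathrm{dam}(S)\le4w$, then with probability at least $1-\delta/2$ over $I$, every $x\in\mathcal L(S)$ has $d(x_I,x^0_I)\le20$.*

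### 4.2 Guessing and Reconstruction

Fix such tags, and let $\gamma=104ab$.

DEFINITION 5 (GUESSING MECHANISM). *On $S\in\mathcal H$, the mechanism $\mathcal M$ works as follows.*

(1) Thresholding: *Draw $\xi\in\{0,\dots,2w\}$ with probability proportional to $e^{-\varepsilon|\xi-w|/2}$. If $\mathrm{dam}(S)+\xi\ge4w$, output $\perp$.*

(2) Guessing: *Otherwise draw $I$, and then draw $z\in[A]^m$ with probability proportional to $e^{-v_S(z)}$, where*
$$v_S(z)=\min_{x\in\mathcal L(S)}\Big(\frac\varepsilon2|S-B_x|+\gamma\,d(z,x_I)\Big).$$
*Output $(I,z)$.*

An output $(I,z)$ *guesses* $x$ if $d(z,x_I)\le m/2$.

LEMMA 6. *$\mathcal M$ is $(\varepsilon,\delta)$-differentially private on $\mathcal H$. For every $x$ and every $q'\in[0,q]$, the output of $\mathcal M(\mathrm{Sub}_{q'}(B_x))$ guesses $x$ with probability at least $0.85$.*

A mechanism that is private on all strings cannot guess well. The next lemma is a variant of the auditing bound of Steinke, Nasr and Jagielski [17].

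LEMMA 7. *Suppose a mechanism on $[A]^N$ has $(\varepsilon_1,\delta_1)$-close outputs on strings that differ in one coordinate. It guesses a uniformly random input with probability at most*
$$(8e^{\varepsilon_1}/A)^{m/2}+2N\delta_1.$$

Since $D_x$ is only $k$ steps from $B_x$, these two lemmas conflict for any extension that is too private.

THEOREM 2. *Let $q\le e^{-10^4}$, let $\delta$ be sufficiently small, and let $q'\in[0,q]$. Suppose $\mathcal M'$ is $(\sqrt{\varepsilon\ln(1/q)}/1000,\ \delta^{1/3})$-differentially private on databases with at most $\delta^{-1/7}$ records. Then for some $D\in\mathcal H$, the total variation distance between $\mathcal M'(D)$ and $\mathcal M(\mathrm{Sub}_{q'}(D))$ exceeds $1/3$.*

Taking $q'=0$ and letting $q\to0$ shows that extensions without suppression admit no privacy bound in terms of $\varepsilon$ alone.

## 5. EXTENSIONS

### 5.1 All Suppression Rates

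For large $q$, the upper bound follows by subsampling first, and the lower bound follows by replicating records. Let
$$\Psi(\varepsilon,q)=(1-q)\sqrt{\varepsilon\ln(e/q)}.$$

THEOREM 3 (MAIN THEOREM). *There are absolute constants $C,c>0$ such that the following hold for all $\varepsilon\in(0,1]$ and $q\in(0,1)$.*

(a) *For every $\delta\in(0,1)$, every mechanism that is $(\varepsilon,\delta)$-differentially private on a promise has a $q$-extension that, for every $n$, is $(C\Psi(\varepsilon,q),\ Cn\delta^{0.9}/\varepsilon)$-differentially private on databases with at most $n$ records.*

(b) *For every sufficiently small $\delta$, some mechanism that is $(\varepsilon,\delta)$-differentially private on a promise has no $q$-extension that is $(c\Psi(\varepsilon,q),\sqrt\delta)$-differentially private on databases with at most $\delta^{-1/4}$ records. This remains true if the extension may err by $1/3$ in total variation on the promise.*

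The two parts concern the same regime. For $n\le\delta^{-1/4}$ and small $\delta$, the additive parameter in (a) is below $\sqrt\delta$.

### 5.2 Node Privacy

Section 3 uses only the sub-databases $D-Z$, and the fact that neighbors have the form $D$ and $D-x$. We may therefore read "record" as "vertex" and $D-Z$ as an induced substructure. Theorem 1 then holds, with the same proof, for node privacy on any hereditary class of finite graphs or hypergraphs.

## 6. CONSEQUENCES FOR DATA UTILITY

On a database that keeps the promise, the extension adds no noise and never abstains. The only loss is the suppressed records. If the records are independent samples, this reduces the expected sample size by the factor $1-q$.

Suppose the curator wants a final privacy parameter $\varepsilon'\le1$ and accepts $q=1/100$. The testing method needs a promise mechanism with $\varepsilon$ of order $(\varepsilon')^2/\ln(1/\delta)$. By Theorem 3, order $(\varepsilon')^2$ is sufficient, and it is necessary in the worst case.

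Theorem 3 also says when a promise can be removed at constant relative cost, as it always can for $\delta=0$. On $\mathcal H$, Fact 3 gives $\mathcal M\circ\mathrm{Sub}_q$ a privacy parameter of order $(1-q)\varepsilon$. The worst-case overhead relative to this guarantee is $\Theta(\sqrt{\ln(e/q)/\varepsilon})$. It stays bounded exactly when both $\varepsilon$ and $q$ stay bounded away from zero.

## 7. RELATED WORK

Wu et al. [18] show that a transformation is oblivious to differential privacy if it preserves neighbors for each setting of its coins. Projections onto restricted classes were developed by Blocki et al. [3] and Kasiviswanathan et al. [11]. Jain, Smith and Wagaman [10] combine a projection with the propose-test-release method of Dwork and Lei [6].

Aden-Ali et al. [1] recently gave an efficient randomized projection onto graphs of bounded degree, which avoids group privacy by relaxing the degree bound. For that promise their guarantee is stronger than ours. Our theorem concerns arbitrary promises and does not relax them.

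The closest general results are the extension theorem for $\delta=0$ [5] and the observation of Ghazi et al. [9] that subsampling turns one-sided privacy into two-sided privacy. Conditioning a random subset on a promise is used for realizable learning in [15]. Miranda-Pascual et al. [14] study how omitting records can harm the privacy-utility tradeoff of mechanisms that are already private.

Several ingredients of our proofs are borrowed. Interleaved families of optima appear in the shifted inverse mechanism [8]. Linder et al. [12] average over such levels to reduce the sensitivity of a real-valued function. The bound on pivotal coordinates in Lemma 1 is the usual one for formulas of bounded width [4], and the noise operator identity in Lemma 3 is standard [16]. Definition 5 is an exponential mechanism [13] whose score is a Lipschitz extension in the style of [5].

To our knowledge, the suppression rules, the uniform comparison in Lemma 3, the tagged promise, and both bounds of Theorem 3 are new.

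## 8. CONCLUSION

We determined how much privacy a given amount of random suppression buys when a promise must be enforced. Suppression removes all dependence on $\delta$ and the database size from the multiplicative privacy loss, and some suppression is needed for this.

The result has limitations. Our mechanism uses the output densities of $\mathcal M$, takes exponential time, and usually abstains far from the promise. We have not optimized constants, and we do not know whether the factor $n$ in the additive parameter is needed. The lower bound takes $\delta$ small in terms of $\varepsilon$ and $q$, so better extensions may exist when $\varepsilon$ is very small and $\delta$ is moderate.

## APPENDIX

## A. PROOFS

### A.1 Proof of Lemma 1

PROOF. Let $k=k(D)$. For $s\ge k$, put $g_s=\Pr[Z\in F_s(D)]$ and $h_s=\mathbf 1_{F_s(D)}/g_s$.

The function $h_s$ is a rule of width $s$. Conditions 1 and 2 are clear. For condition 3, suppose $Z$ contains a repair $R$ with $|R|\le s$. Then $Z-i$ can leave $F_s(D)$ only if $i\in R$.

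Every rule of width $s$ has $s\ge k$ and $\max h\ge1/g_s$. Hence $c(D)=\min_{s\ge k}q^{-s}/g_s$, and the minimum is attained because $q^{-s}\to\infty$. Since $g_k\ge q^k$, we have $c(D)\le Q^k$.

Let $h$ have width $s$ and level $\ell$. As $\max h\ge1$, we get $q^{-s}\le Q^{\ell+k}$, so $s\le2(k+\ell)$. Also,
$$\max h\le Q^\ell c(D)q^s\le Q^\ell/g_s,$$
so $h\le Q^\ell h_s$. We may therefore take
$$\hat h=Q^\ell\sum_{s=k}^{2(k+\ell)}h_s.$$

The rules of level $\ell$ form finitely many polytopes, and $p_h$ is linear in $h$. Thus $U_\ell(D)$ is the maximum of a finite nonempty set of probability densities. This proves the remaining claims. □

### A.2 Proof of Lemma 2

PROOF. Call the two databases $D_0$ and $D_1=D_0+x$. We transfer rules in both directions.

*From $D_0$ to $D_1$.* Given a rule $h_0$ of width $s$, put
$$h_1(Z)=q^{-1}\,\mathbf 1[x\in Z]\,h_0(Z-x).$$
If $R$ repairs $D_0$, then $R+x$ repairs $D_1$. In condition 3, the new coordinate contributes $h_1(Z)$. So $h_1$ is a rule of width $s+1$. Its cost is $Q$ times that of $h_0$, and $p_{h_1}=p_{h_0}$.

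*From $D_1$ to $D_0$.* Given a rule $h_1$ of width $s$, put
$$h_0(Z)=q\,h_1(Z+x)+(1-q)\,h_1(Z).$$
If $R$ repairs $D_1$, then $R-x$ repairs $D_0$, which gives the support condition. The mean and monotonicity are preserved by averaging. So is condition 3, after dropping the nonnegative term for $x$. Thus $h_0$ is a rule of width $s$ and no greater cost. With $Z$ ranging over subsets of $D_1$, we have $p_{h_0}=\mathbb E[h_1(Z)p_{D_1-Z-x}]$. Therefore
$$p_{h_1}\le e^\varepsilon p_{h_0}+\mathbb E\big[h_1(Z)\,(p_{D_1-Z}-e^\varepsilon p_{D_1-Z-x})_+\big].\tag{2}$$

The two transfers show that $c(D_0)\le c(D_1)\le Qc(D_0)$. Hence each takes a rule of level $i$ to one of level $i+1$.

If $D'=D_0$, take $E=0$. If $D'=D_1$, let $E$ be the last term of (2), with $h_1$ replaced by the envelope $\hat h$ for level $\ell$. Fact 1 gives $\int E\le(4m+1)Q^\ell\delta$. This is at most $\zeta(m,\ell)$, since
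$$4m+1\le4e^{m\sqrt\varepsilon}/\sqrt\varepsilon.\tag{3}$$
□

### A.3 Proof of Lemma 3

PROOF. Fix an output $y$, and put $\varphi(Z)=p_{B-Z}(y)$. This is defined for every $Z\subseteq D$, since $B\in\mathcal H$. Write $\partial_i\varphi(Z)=\varphi(Z+i)-\varphi(Z-i)$, and let
$$r_i(Z)=\big(\varphi(Z+i)-e^\varepsilon\varphi(Z-i)\big)_++\big(\varphi(Z-i)-e^\varepsilon\varphi(Z+i)\big)_+.$$
Put $r=\sum_ir_i$. By Fact 1, the integral of $r(Z)$ over $y$ is at most $2n\delta$ for each $Z$. Since $e^\varepsilon-1\le2\varepsilon$,
$$|\partial_i\varphi(Z)|\le2\varepsilon\min\{\varphi(Z+i),\varphi(Z-i)\}+r_i(Z)\le2\varepsilon\varphi(Z)+r_i(Z).\tag{4}$$

Let $\mathbb E_i$ average over coordinate $i$. For $t\in[0,1]$, let
$$T_t=\prod_{i\in D}\big(t\,\mathrm{Id}+(1-t)\mathbb E_i\big).$$
This operator resamples each coordinate with probability $1-t$. For a rule $h$ of level $\ell$, put $\Phi(t)=\mathbb E[h\,T_t\varphi]$. Then $\Phi(0)=p^B(y)$ and $\Phi(1)=\mathbb E[h\varphi]$.

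We have $(\mathrm{Id}-\mathbb E_i)\varphi=(\mathbf 1[i\in Z]-q)\,\partial_i\varphi$, and $T_t\partial_i\varphi$ does not depend on coordinate $i$. Differentiating the product gives
$$\begin{aligned}\Phi'(t)&=\sum_i\mathbb E\big[h(Z)\,(\mathbf 1[i\in Z]-q)\,T_t\partial_i\varphi(Z)\big]\\&=(1-q)\,\mathbb E\sum_{i\in Z}\big(h(Z)-h(Z-i)\big)\,T_t\partial_i\varphi(Z).\end{aligned}$$
Each difference $h(Z)-h(Z-i)$ lies in $[0,\hat h(Z)]$. By condition 3 and Lemma 1, their sum is at most $4m\,h(Z)$. So (4) gives
$$|\Phi'(t)|\le8\varepsilon m\,\Phi(t)+\mathbb E[\hat h\,T_tr].$$
Let $E_1=\int_0^1\mathbb E[\hat h\,T_tr]\,dt$, which does not depend on $h$. Grönwall's inequality, applied in each direction, yields
$$\Phi(1)\le e^{8\varepsilon m}(p^B+E_1),\qquad p^B\le e^{8\varepsilon m}(\Phi(1)+E_1).\tag{5}$$

It remains to compare $\Phi(1)$ with $p_h$. If $\hat h(Z)>0$, then $D-Z\in\mathcal H$, and $B-Z$ is obtained from it by at most $m$ deletions. Put
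$$E_2=\mathbb E\Big[\hat h(Z)\Big((p_{D-Z}-e^{\varepsilon m}p_{B-Z})_++(p_{B-Z}-e^{\varepsilon m}p_{D-Z})_+\Big)\Big].$$
Then $p_h\le e^{\varepsilon m}\Phi(1)+E_2$ and $\Phi(1)\le e^{\varepsilon m}p_h+E_2$. Together with (5), this proves both inequalities for $E=E_1+E_2$.

Finally, Facts 1 and 2, the bound $m\le n$, and (3) give
$$\int E\le(4m+1)Q^\ell\,(2n+2me^{\varepsilon m})\,\delta\le\zeta(m,\ell).\qquad\square$$

### A.4 Proof of Lemma 4

PROOF. Write $u=\sqrt\varepsilon$. Let $K,K'$ be the numbers of levels used on $D,D'$. Then
$$|K-K'|\le1,\qquad K'-1\le\lfloor m/\tau\rfloor,\qquad m\le k(D')+1\le\tau K'.$$
Obtain $B\in\mathcal H$ by deleting a smallest repair from the smaller database. Both databases contain $B$ and exceed it by at most $m\le n$ records.

Apply Lemma 2 with $\ell=K'-1$. Apply Lemma 3 to $D'$ at level $K'-1$ and to $D$ at level $0$. Let $E$ be the sum of the three failure terms, and let $\Gamma=e^{18\varepsilon m}$. Then $\int E\le3\zeta(m,\lfloor m/\tau\rfloor)$, and for all $\ell<K'$,
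$$U_\ell(D')\le e^\varepsilon\big(U_{\ell+1}(D)+E\big),\tag{6}$$
$$U_\ell(D')\le\Gamma\big(U_0(D)+E\big).\tag{7}$$

First consider an output at which $E\le uU_0(D)$. Let $J=\min\{K,K'\}$. Use (6) for $\ell\le J-2$, and (7) for the remaining one or two indices. This gives
$$\begin{aligned}f_{D'}^{K'}&\le e^{(\varepsilon+u)K'}\,\Gamma^2\,\Big(\prod_{\ell=0}^{J-1}U_\ell(D)\Big)U_0(D)^{K'-J}\\&\le e^{2uK'}\,\Gamma^2\,f_D^{K'}.\end{aligned}$$
The last step holds because $U_\ell(D)$ is nondecreasing in $\ell$. Hence $f_{D'}\le e^\eta f_D$, where
$$\eta=2u+36\varepsilon\min\{m,\tau\}.$$

At every other output, (7) gives $f_{D'}\le2\Gamma E/u$. Therefore
$$\int(f_{D'}-e^\eta f_D)_+\le\theta,\qquad\text{where }\ \theta=\frac{96n\delta}{\varepsilon}\,Q^{\lfloor m/\tau\rfloor}e^{20um}.$$
The same holds with $D$ and $D'$ exchanged.

Let $W=\int f_D$ and $W'=\int f_{D'}$. Both are at least $1$ by Lemma 1. Since $W\le e^\eta W'+\theta$, we have $W/W'\le e^\eta+\theta$. For any event $\mathcal E$,
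$$\nu_{D'}(\mathcal E)\le e^\eta\frac W{W'}\nu_D(\mathcal E)+\theta\le e^{2\eta}\nu_D(\mathcal E)+2e^\eta\theta.$$

It remains to simplify the parameters. Since $q\le1/2$, we have $\varepsilon\le u\le1.21\sigma$. Also $\varepsilon\tau\le\sigma+3\varepsilon$, so $2\eta\le400\sigma$.

For the additive term, use $\eta\le38um$. Since $\tau\ge3$, we have $\lfloor m/\tau\rfloor\le3(m-2)_+/\tau$, and so $Q^{\lfloor m/\tau\rfloor}\le e^{6\sigma(m-2)_+}$. Thus
$$2e^\eta\theta\le\frac{192n\delta}\varepsilon\,e^{58um+6\sigma(m-2)_+}\le\frac{Cn\delta}\varepsilon\,e^{80\sigma(m-2)_+}.\qquad\square$$

### A.5 Proof of Theorem 1

PROOF. Call the mechanism $\mathcal M'$. If $D\in\mathcal H$, then $k(D)=0$, $K=1$ and $c(D)=1$. The only rule of level $0$ is $h\equiv1$. So $f_D=p^D$, and $\mathcal M'$ never abstains. It is therefore a $q$-extension.

Let $D\sim D'$, and write $\pi=\pi(k(D))$ and $\pi'=\pi(k(D'))$. For $k\ge1$, both $\pi(k)$ and $1-\pi(k)$ change by a factor of at most $e^{800\sigma}$ when $k$ increases by one. Also $\pi(0)-\pi(1)\le\delta$. Hence
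$$\pi'\le e^{800\sigma}\pi+\delta,\qquad1-\pi'\le e^{800\sigma}(1-\pi)+\delta.$$

Let $m$ be as in Lemma 4, and let $\delta_m$ be the additive term there. Since $1+v\ge v^{0.1}$ for $v\ge0$,
$$\pi'\le\pi(m-1)\le\delta^{-0.1}e^{-80\sigma(m-2)_+}.$$
Thus $\pi'\delta_m\le Cn\delta^{0.9}/\varepsilon$. For every event $\mathcal E$,
$$\begin{aligned}\Pr[\mathcal M'(D')\in\mathcal E]&\le\pi'\min\{1,e^{400\sigma}\nu_D(\mathcal E)\}+\pi'\delta_m+(1-\pi')\mathbf 1[\perp\in\mathcal E]\\&\le e^{1200\sigma}\Pr[\mathcal M'(D)\in\mathcal E]+2\delta+Cn\delta^{0.9}/\varepsilon.\qquad\square\end{aligned}$$

### A.6 Proof of Lemma 5

PROOF. Choose the tags independently and uniformly. Fix any $S\subseteq D_{x^0}$ with $\mathrm{dam}(S)\le4w$. The family of such sets does not depend on the tags.

Call a coordinate $i$ *weak* if $c_i(S)<b/2$. At most $8w/b$ coordinates are weak. Each other coordinate at which $x$ differs from $x^0$ contributes at least $b/2$ to $|S-B_x|$. So a string in $\mathcal L(S)$ differs from $x^0$ in at most $k/b$ coordinates that are not weak.

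By (1) and $\ln N\le b\Lambda/8$, the number of strings with this property is at most
$$A^{8w/b}(NA)^{k/b}\le\exp(117aw+k\Lambda/8)\le e^{k\Lambda/4}.$$
The last step uses $117aw\le351aL/\varepsilon\le L\Lambda/(64a)\le k\Lambda/8$.

For such a string to be in the list, at least half of its tag must lie among the at most $4w$ missing pool records. This has probability at most
$$2^k(4w/P)^{k/2}\le(160q)^{k/2}\le e^{-k\Lambda/4}.$$
Thus $|\mathcal L(S)|$ is a sum of independent indicators with total mean at most $1$. It follows that $\Pr[|\mathcal L(S)|\ge t]\le1/t!$ for every integer $t\ge1$.

There are at most $A^N2^{n_0}\le2^{n_0^2}$ sets $S$ to consider, and $(n_0^2)!>2^{n_0^2}$. So some choice of tags makes all these lists smaller than $n_0^2$. Fix such a choice.

Each string in $\mathcal L(S)$ differs from $x^0$ in at most $9w/b\le27\Lambda/\varepsilon$ coordinates. Any $20$ given coordinates all lie in $I$ with probability at most $(m/N)^{20}$. The probability that the conclusion fails is therefore at most
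$$n_0^2\Big(\frac{27\Lambda m}{\varepsilon N}\Big)^{20}\le\Big(\frac{27\Lambda m}\varepsilon\Big)^{20}e^{2L/7-20L/9}.$$
The first factor does not depend on $L$, so this is at most $\delta/2$ for large $L$. □

### A.7 Proof of Lemma 6

PROOF. *Privacy.* Let $S'\subseteq B_{x^0}$, and obtain $S$ from $S'$ by deleting one record. Then $\mathrm{dam}(S)-\mathrm{dam}(S')\in\{0,1\}$. If $\mathrm{dam}(S')\ge4w$, both outputs are $\perp$. So assume $\mathrm{dam}(S)\le4w$.

Each extreme value of $\xi$ has probability at most $e^{-\varepsilon w/2}\le\delta/2$. The two thresholding decisions are therefore $(\varepsilon/2,\delta/2)$-close.

For the guessing step, fix $I$ satisfying Lemma 5 for $S$ and $x^0$. We have $x^0\in\mathcal L(S')\subseteq\mathcal L(S)$, and any $x\in\mathcal L(S)\setminus\mathcal L(S')$ has $|S-B_x|=k/2$. Moreover,
$$20\gamma\le4160\,aL/\Lambda\le\varepsilon L/(32a)\le\varepsilon k/4.$$
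The term of such an $x$ in $v_S(z)$ is thus at least
$$\varepsilon k/4+\gamma\big(d(z,x^0_I)-20\big)\ge\gamma\,d(z,x^0_I),$$
which is the term of $x^0$. So both minima may be taken over $\mathcal L(S')$, and
$$0\le v_{S'}-v_S\le\varepsilon/2.$$
The two distributions of $z$ are then $(\varepsilon/2,0)$-close. Including the choice of $I$, the guessing steps are $(\varepsilon/2,\delta/2)$-close. Composition proves privacy.

*Accuracy.* Let $S=\mathrm{Sub}_{q'}(B_x)$. The probability that $c_i(S)<b$ for some $i$ is at most
$$N4^bq^b\le(4e^{-7\Lambda/8})^b\le0.01.$$
The expected number of suppressed pool records is at most $w/10+1$. By Markov's inequality, fewer than $w$ are suppressed, except with probability $0.11$. Outside these two events, $\mathrm{dam}(S)<k+w\le2w$, so the threshold is passed.

Suppose $I$ satisfies Lemma 5 for $S$ and $x$. Then $v_S(x_I)=0$, while $d(z,x_I)>m/2$ implies
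$$v_S(z)\ge\gamma(m/2-20)\ge\gamma m/4=26abm.$$
Such strings $z$ have total probability at most $A^me^{-26abm}\le e^{-13abm}\le\delta$. The overall failure probability is at most $0.12+2\delta\le0.15$. □

### A.8 Proof of Lemma 7

PROOF. Let $X$ be uniform and let $Y$ be the output. We may map every output not of the form $(I,z)$ to $\perp$, so $Y$ takes finitely many values. Put $\kappa=2e^{\varepsilon_1}/A$. Call a triple $(x_{<i},\alpha,y)$ *bad* if
$$\Pr[X_i=\alpha\mid X_{<i}=x_{<i},\,Y=y]>\kappa.$$
Let $\beta_i$ be the probability that $(X_{<i},X_i,Y)$ is bad.

Let $Y'$ be the output after coordinate $i$ is resampled. Then $(X_{<i},Y')$ has the same distribution as $(X_{<i},Y)$, and $X_i$ is uniform and independent of it. A bad symbol now has probability $1/A$ in place of more than $\kappa$. So $(X_{<i},X_i,Y')$ is bad with probability at most $\beta_i/(\kappa A)$. Privacy gives
$$\beta_i\le e^{\varepsilon_1}\beta_i/(\kappa A)+\delta_1=\beta_i/2+\delta_1.$$
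Hence some coordinate is bad with probability at most $2N\delta_1$.

Now condition on $Y=(I,z)$, fix $m/2$ of the guessed coordinates, and reveal $X$ in order. Given the past, each of these coordinates is both correctly guessed and not bad with probability at most $\kappa$. A union bound over the at most $2^m$ choices gives $2^m\kappa^{m/2}=(8e^{\varepsilon_1}/A)^{m/2}$. □

### A.9 Proof of Theorem 2

PROOF. Suppose the distance is at most $1/3$ on all of $\mathcal H$. By Lemma 6, $\mathcal M'(B_x)$ guesses $x$ with probability at least $1/2$. We have $|D_x|=n_0\le\delta^{-1/7}$ and $ak\le L/8+2a$. By Fact 2, for large $L$, the output $\mathcal M'(D_x)$ guesses $x$ with probability at least
$$\tfrac12e^{-ak}-k\delta^{1/3}\ge e^{-L/7}.\tag{8}$$

Changing one coordinate of $x$ moves $D_x$ by $4b$ steps, with the deletions made first. So Lemma 7 applies to $x\mapsto\mathcal M'(D_x)$ with
$$\varepsilon_1=4ab,\qquad\delta_1=4be^{4ab}\delta^{1/3}.$$
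For large $L$, its first term is at most
$$(8e^{-8ab})^{m/2}\le e^{-2abm}\le e^{-2L}.$$
Since $4ab\le L/100$, its second term is at most
$$8b\,e^{L/8+L/100-L/3}\le e^{-L/6}.$$
The sum of the two terms is below $e^{-L/7}$ for large $L$, contradicting (8). □

### A.10 Proof of Theorem 3

PROOF. (a) For $q\le1/2$, use Theorem 1.

For $q>1/2$, first keep each record with probability $2(1-q)$, and then run the $\tfrac12$-extension from Theorem 1. If $D\in\mathcal H$, the intermediate database is in $\mathcal H$, and each record survives both stages with probability $1-q$. So this is a $q$-extension. The $\tfrac12$-extension has privacy parameter $O(\sqrt\varepsilon)$, which is $O(1)$. Fact 3 reduces it to $O((1-q)\sqrt\varepsilon)$ and does not increase the additive parameter.

(b) For $q\le e^{-10^4}$, use Theorem 2 with $q'=q$.

Otherwise let $r=\lceil10^4/(1-q)\rceil$, so that $q^r\le e^{-10^4}$. Take $\mathcal H$, $\mathcal M$ and $a$ from Section 4 for the rate $q^r$. Then $a\ge\sqrt\varepsilon/10$.

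Let $\mathcal H_r$ consist of the multisets with multiplicities at most $r$ whose support lies in $\mathcal H$. Let $\mathcal M_r$ apply $\mathcal M$ to the support. Then $\mathcal H_r$ is a promise, and $\mathcal M_r$ is $(\varepsilon,\delta)$-differentially private on it. Write $rD$ for $D$ with each record repeated $r$ times. For $D\in\mathcal H$, the support of $\mathrm{Sub}_q(rD)$ is distributed as $\mathrm{Sub}_{q^r}(D)$.

Suppose $\mathcal M'$ is within distance $1/3$ of $\mathcal M_r\circ\mathrm{Sub}_q$ on $\mathcal H_r$. Suppose also that it is $(a/r,\sqrt\delta)$-differentially private on databases with at most $\delta^{-1/4}$ records. For small $\delta$,
$$r\delta^{-1/7}\le\delta^{-1/4},\qquad re^a\sqrt\delta\le\delta^{1/3}.$$
By Fact 2, the mechanism $D\mapsto\mathcal M'(rD)$ then contradicts Theorem 2.

Finally, $a/r\ge(1-q)\sqrt\varepsilon/(2\cdot10^5)$ and $\ln(e/q)\le1+10^4$. Hence $a/r\ge c\,\Psi(\varepsilon,q)$. □
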